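# The Communication Complexity of Nash Equilibria under Private Uncoupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits two players must exchange to reach an $\epsilon$-Nash equilibrium when the payoffs are public and each player is confined to a private convex set of mixed strategies. We determine the exponent of $1/\epsilon$ for every bimatrix game, up to a factor of two and an additive constant. Let $r$ be the rank distance of the game from a weighted zero-sum game. For weighted potential games the exponent is at most $1$, and it tends to $1$ as $r$ grows. For every other game it lies between $r/4-13$ and $r/2$. It equals $d/2-O(1)$ for almost every $d\times d$ game, and also for the pure coordination game with one payoff entry changed. All bounds are unconditional.

## 1 Introduction

Patris, Stavroulakis, Kalogiannis, Zhang and Panageas [PSK+24] consider players whose mixed strategies must satisfy convex constraints that nobody else knows, such as a driver's fuel budget. For potential games they give a distributed algorithm that finds an approximate Nash equilibrium in $O(1/\epsilon^6)$ iterations. They leave open how far this rate can be improved, and whether such guarantees extend beyond potential games.

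Both questions concern how much the players must learn about each other. In any game with $d$ actions per player, one player can disclose an approximation of her feasible set using roughly $\epsilon^{-d/2}$ bits. The exponent in [PSK+24], by contrast, does not depend on $d$. We find all classes of two-player games for which such a guarantee is possible.

**Our contributions.** We fix an arbitrary public game and count the bits needed for the worst pair of private sets. Local computation is free, so the lower bounds cover every distributed algorithm whose messages have finite precision. Theorem 9 gives the following bounds on the exponent of $1/\epsilon$, with $r$ defined in Section 2.

| Public game | Lower bound | Upper bound |
|---|---|---|
| Weighted potential game | $1-o(1)$ as $r\to\infty$ | $1$ |
| Any other game | $r/4-13$ | $r/2$ |
| Almost every $d\times d$ game | $d/2-12$ | $(d-1)/2$ |

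Thus the best exponent valid for all potential games is $1$. Outside that class, a bounded exponent is possible only for games within bounded rank of a weighted zero-sum game. For a typical game, disclosing an entire feasible set is optimal up to an additive constant in the exponent. The hard constraints are smooth and satisfy Slater's condition with constants independent of $\epsilon$, as assumed in [PSK+24].

**Technical overview.** Private constraints let the players restrict the game to subspaces and add convex costs. An equilibrium then solves $M\nabla p=\nabla g$, where $M$ is a public diagonal matrix and $p,g$ are private functions. Potential games give $M=I$, so the vector field is a gradient. Every other game of large rank gives $M=\mathrm{diag}(2,1,\dots,1)$.

The one exceptional entry lets us simulate fields of the form $\nabla\phi+u\nabla v$. We let $\nabla\phi$ vanish at all points of a grid and use $u\nabla v$ to cancel these zeros in pairs along a hidden matching. Finding an equilibrium then means finding the unmatched point. For potential games we instead hide an ascending path, using nested ridges at many scales to make it almost as long as the potential allows.

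**Related work.** Other algorithms for constrained games also rely on a potential [ARHK24, JBH24, JK25]. Communication lower bounds are known for private *payoffs* [HM10, BR17, GR18], including potential games [BDN19, BR20], and for fixed points [RW16, GKP21]. The equilibrium bounds use specially built games of growing size; for a fixed size, private payoffs can be disclosed with $O(\log(1/\epsilon))$ bits. We know of no earlier communication lower bound for private constraints.

Our upper bounds adapt known methods: best-response dynamics [MS96], low-rank optimization and games [Vav92, KT10], distributed cutting planes [TL87], and polyhedral approximation [Dud74]. The method of [Vav92] is also applied to an equilibrium gap in [PK26]. The lower bounds are our main contribution. They use the following earlier ideas.

- Lifting from critical block sensitivity is due to [HN12, GP18], and reporting local inputs in extra coordinates to [BR17].
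- Our sensitivity count is modeled on [GR18], with routing in the style of [Can71, Val82].
- Cancelling critical points along a matching comes from discrete Morse theory [For98], and $\nabla\phi+u\nabla v$ is the classical Clebsch form.
- Hidden paths and ridges appear in [HPV89, Vav93, BM20], and chains of gates, in growing dimension, in [CDHS20].

## 2 Preliminaries

### 2.1 Notation and Definitions

**Notation.** Player $i\in\{1,2\}$ has $d_i$ actions and simplex $\Delta_i$. The norm $\|\cdot\|$ is Euclidean. A box is a product of closed, possibly unbounded, intervals. The game is fixed and $\epsilon\to0$. Hidden constants may depend on the game and on dimensions, but not on $\epsilon$ or the private sets.

**Bimatrix games.** The players maximize $x^\top Ay$ and $x^\top By$. Let $\mathcal T_i\subset\mathbb R^{d_i}$ consist of the vectors with coordinate sum zero, and let $\bar A,\bar B$ be the restrictions of the two bilinear forms to $\mathcal T_1\times\mathcal T_2$. Define
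$$r=\min_{\alpha,\beta\ge0,\ \alpha+\beta=1}\operatorname{rank}(\alpha\bar A+\beta\bar B),\qquad s=\min_{\lambda>0}\operatorname{rank}(\bar B-\lambda\bar A).$$

**Potential games.** The game is a *weighted potential game* if there are a function $\Phi$ and a number $\lambda>0$ such that a unilateral deviation changes player 1's payoff as it changes $\Phi$, and player 2's as it changes $\lambda\Phi$. This says that $B-\lambda A$ is a function of the row plus a function of the column. Hence it holds exactly when $s=0$.

### 2.2 Problem Statement

Player $i$ privately knows a nonempty compact convex set $S_i\subseteq\Delta_i$.

**Definition (Approximate Nash equilibrium).** A pair $(x,y)\in S_1\times S_2$ is an *$\epsilon$-equilibrium* if neither player can gain more than $\epsilon$ by deviating within her own set.

Exact equilibria exist by Kakutani's theorem.

**Definition (Communication complexity).** $\mathrm{CC}_\epsilon$ is the least worst-case number of bits in a public-coin protocol with the following guarantee. For all $S_1,S_2$, each player outputs her own strategy, and the pair is an $\epsilon$-equilibrium with probability at least $2/3$.

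## 3 Constrained Games and Local Families

This section develops the reduction shared by both lower bounds. Proofs are in Appendix A.

### 3.1 Diagonal Subgames

The game *contains* $\mathrm{diag}(m_1,\dots,m_k)$, where all $m_i>0$, if there are $\lambda>0$, $u_i\in\mathcal T_1$ and $v_i\in\mathcal T_2$ with
$$u_i^\top Av_j=\delta_{ij},\qquad u_i^\top Bv_j=\lambda m_i\delta_{ij}.$$

**Lemma 1 (Diagonal subgames).**

1. If $s=0$, the game contains $I_r$.
2. If $s\ge1$ and $r\ge2$, it contains $\mathrm{diag}(2,I_k)$ for some $k\ge\max\{(r-9)/2,\ r-s-4\}$.
3. Suppose $d_1=d_2=d$, the form $\bar A$ is nondegenerate, and $\bar A^{-1}\bar B$ has distinct complex eigenvalues. Then the game contains every diagonal matrix with $d-2$ distinct positive entries.

### 3.2 Constraints as Convex Costs

**Lemma 2 (Embedding).** Let $M$ be a $k\times k$ diagonal matrix with entries in $[1,3]$, and suppose the game contains $M$ together with two further entries. Let $Y\subseteq[-1,1]^k$ be a box containing $0$. Let $p,g\in C^2(\mathbb R^k)$ have Hessians between $I$ and $7I$, and gradients of norm at most $1$ at $0$.

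There are sets $S_1$, depending only on $p$, and $S_2$, depending only on $g$ and $Y$, such that player 2's strategy in any $\epsilon$-equilibrium determines a point $\eta\in Y$ with
$$\langle M\nabla p(\eta)-\nabla g(\eta),\eta'-\eta\rangle\le O(\sqrt\epsilon)\,(\|\eta'-\eta\|+\sqrt\epsilon)\quad\text{for all }\eta'\in Y.\tag{1}$$
Each $S_i$ is cut out of $\Delta_i$ by $O(d_i)$ convex, $O(1)$-smooth constraints that some point satisfies with slack at least $1$. The conclusion also holds if the strategies violate these constraints by at most $\epsilon$.

### 3.3 Local Families

**Definition (Local family).** Let $N,P\ge1$. A *local family* consists of a box $X\subseteq[-N,N]^n$ containing $0$, an $n\times n$ diagonal matrix $M$ with entries in $[1,3]$, and functions $p_e,g_e\in C^2(\mathbb R^n)$ indexed by a finite set $E$. The set $E$ is divided into $c$ classes, and class $j$ has a scale $\ell_j\in[1,N]$. For each $e$ in class $j$ we require:

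- $p_e$ and $g_e$ vanish outside a box $Q_e$;
- their derivatives of order $q\in\{0,1,2\}$ are bounded by $P\ell_j^{2-q}$;
- $Q_e$ is at $\ell_\infty$-distance at least $\ell_j/P$ from the other boxes of its class.

For $z\subseteq E$, put $p_z=\sum_{e\in z}p_e$, $g_z=\sum_{e\in z}g_e$ and $V_z=M\nabla p_z-\nabla g_z$. A *solution for $z$* is a point $x\in X$ with
$$\langle V_z(x),x'-x\rangle\le(1+\|x'-x\|)/P\quad\text{for all }x'\in X.\tag{2}$$
Let $\mathrm{ans}:\mathcal Z\to\mathcal O$ be defined on a collection $\mathcal Z\subseteq2^E$. The family *encodes* $\mathrm{ans}$ if one fixed map $X\to\mathcal O$ sends every solution for every $z\in\mathcal Z$ to $\mathrm{ans}(z)$.

**Definition (Critical block sensitivity).** $\mathrm{cbs}(\mathrm{ans})$ is the largest $b$ with the following property. For every extension $f:2^E\to\mathcal O$ of $\mathrm{ans}$, there are $z\in\mathcal Z$ and $b$ pairwise disjoint sets $D\subseteq E$ with $f(z\triangle D)\ne f(z)$.

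We use the following theorem, stated for the search problem that accepts any output outside $\mathcal Z$.

**Theorem 3 ([GP18], after [HN12]).** Let $G:\{0,1,2,3\}^2\to\{0,1\}$ equal $1$ when the sum of its arguments is $2$ or $3$ modulo $4$. Two players hold $\alpha,\beta\in\{0,1,2,3\}^E$, and $z=\{e:G(\alpha_e,\beta_e)=1\}$. A randomized protocol that outputs $\mathrm{ans}(z)$ with probability at least $2/3$ whenever $z\in\mathcal Z$ uses $\Omega(\mathrm{cbs}(\mathrm{ans}))$ bits.

**Lemma 4 (From local families to games).** Suppose a local family encodes $\mathrm{ans}$, and the game contains $M$ together with $2c+2$ further entries in $[1,3]$. There is $c_0>0$, depending only on the game, $M$ and $c$, such that for $\epsilon\le c_0N^{-2}P^{-12}$,
$$\mathrm{CC}_\epsilon\ge\Omega(\mathrm{cbs}(\mathrm{ans}))-\lceil\log_2|\mathcal O|\rceil .$$

## 4 Main Result

We first state the guarantees of two protocols and then give the lower bounds. Omitted proofs are in Appendix B.

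### 4.1 Protocols

**Lemma 5 (Best responses).** If $s=0$, then $\mathrm{CC}_\epsilon=O(\epsilon^{-1}\log(1/\epsilon))$.

**Lemma 6 (Low-rank search).** Every game has $\mathrm{CC}_\epsilon=O(\epsilon^{-r/2}\log^2(1/\epsilon))$.

### 4.2 Lower Bounds

**Lemma 7 (One non-potential direction).** For every integer $h\ge1$ there is $\delta_h\in(0,1)$ with the following property. If the game contains $\mathrm{diag}(2,m_1,\dots,m_{h+21})$ with all $m_i\in[1,1+\delta_h]$, then $\mathrm{CC}_\epsilon=\Omega(\epsilon^{-h/2})$.

*Proof.* We define a matching problem, bound its sensitivity, and encode it by a local family.

*Routes.* Let $m$ be a large odd integer and
$$\Gamma=\{0,\dots,m-1\}^h\times\{0,\dots,2h+2\}\times\{0,\dots,4hm\}.$$
Call the last two coordinates the *stage* and the *lane*. The points $(a,0,0)$ are *terminals*, and the origin is the *root*. A *route* has a source $a$, a waypoint $w$ and a target $b$ in $\{0,\dots,m-1\}^h$, and a lane $\kappa\in\{1,\dots,4hm\}$. It is the following lattice path.

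1. Go from $(a,0,0)$ to $(a,0,\kappa)$ along the lane axis.
2. For $j=1,\dots,h$, step to stage $j$ and move coordinate $j$ from $a_j$ to $w_j$.
3. For $j=h,\dots,1$, step to stage $2h+1-j$ and move coordinate $j$ from $w_j$ to $b_j$.
4. Step to stage $2h+1$, move to lane $0$, and return along the stage axis to $(b,0,0)$.

A *configuration* is a set of routes with distinct sources, distinct non-root targets and disjoint interiors. It is *complete* if it has $m^h-1$ routes. Exactly one terminal is then not a source, and this terminal is the *answer*.

Take any configuration, an unused source $a$ and an unused non-root target $b$. We claim that at least half of the choices of $(w,\kappa)$ give a route that can be added. Collisions can occur only in parts 2 and 3. At stage $j\le h$, the new route lies on the line $(w_1,\dots,w_{j-1},*,a_{j+1},\dots,a_h)$ in lane $\kappa$. At most $m^j$ existing routes have a source ending in $a_{j+1},\dots,a_h$. Each uses the same line and lane with probability $m^{1-j}/(4hm)$. So a collision at this stage has probability at most $1/(4h)$. The same count with targets applies to part 3. Summing over the $2h$ stages proves the claim.

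*Matchings.* We turn a configuration into a matching of the grid $\Gamma\times\{0,1,2\}$. Of the points $(v,0)$ and $(v,1)$, let $v^{\rm out}$ be the one with even coordinate sum and $v^{\rm in}$ the other.

- For each step $v\to v'$ of a route, match $v^{\rm out}$ to $v'^{\rm in}$. These points are adjacent.
- For each non-terminal $v$ on no route, match $v^{\rm out}$ to $v^{\rm in}$.
- Match the root's in-copy $(0,1)$ to $(0,2)$. Match the rest of layer $2$ along a fixed Hamiltonian path of $\Gamma$ starting at the root. This is possible because $|\Gamma|$ is odd.

A complete configuration leaves only the out-copy of its answer unmatched. Let $E$ be the set of edges used by some configuration, and let $\mathcal Z$ consist of the matchings of complete configurations. The graph $E$ is bipartite. Its degree is at most $7$, since at each stage routes move along at most one of the first $h$ axes. By König's theorem, $E$ splits into $7$ matchings.

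*Sensitivity.* Let $f$ extend the answer function. A configuration with $m^h-2$ routes has one unused non-root target and two unused sources. Completing it from either source makes the other the answer. By the claim, the two kinds of completion differ in number by a factor of at most two. So at least a third of its completions have an answer different from its value under $f$.

Count pairs consisting of a complete configuration and one of its routes. Such pairs exist by the claim. It follows that in some complete configuration, at least a third of the routes change $f$ when deleted individually. Deleting different routes changes disjoint sets of edges. Hence
$$\mathrm{cbs}\ge(m^h-1)/3.$$

*The local family.* Let $x$ range over the box that extends $1/2$ beyond the grid on every side, and add a variable $\omega\in[0,1]$. View $e\in E$ as a unit segment in some direction $i$, with lower endpoint $a$. Let $e[\rho]$ be its closed $\ell_\infty$-neighborhood of radius $\rho$, and put $\sigma_e=(-1)^{a_i}$. Choose $C^2$ functions $u_e,v_e$ of $x$, with uniformly bounded derivatives, such that:

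- $0\le u_e\le1$, with $u_e=1$ on $e[0.1]$ and $u_e=0$ outside $e[0.2]$;
- $v_e=-2\sigma_e(x_i-a_i)$ on $e[0.2]$, and $v_e=0$ outside $e[0.3]$.

Set $p_e=\omega(u_e+v_e)$ and $g_e=\omega(u_e+2v_e)$. Add one index that belongs to every $z\in\mathcal Z$, with $p=0$ and $g=\phi(x)+\omega^2/2$, where $\phi(x)=-\frac1\pi\sum_i\cos\pi x_i$. Multiply all these functions by a compactly supported cutoff in $\omega$ that equals $1$ on $[-1,2]$. Give $\omega$ the diagonal entry $2$.

This is a local family with $n=h+4$, $c=8$, all scales $1$, $N=O(m)$, and any sufficiently large constant $P$. For $z\in\mathcal Z$ write $u=\sum_{e\in z}u_e$ and $v=\sum_{e\in z}v_e$. The summands have disjoint supports, and the $x$- and $\omega$-components of $V_z$ are
$$-\nabla\phi-\omega\nabla v+O(\delta_h)\qquad\text{and}\qquad u-\omega .$$

*Decoding.* Let $(x,\omega)$ be a solution. Testing (2) with $\omega'=u(x)$ gives $(u(x)-\omega)^2\le2/P$. Put $F=\nabla\phi+u\nabla v$. For $P$ large and $\delta_h$ small, we get $\langle F(x),x'-x\rangle\ge-0.01$ for all feasible $x'$ with $\|x'-x\|\le1$.

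If $x_i$ is within $0.2$ of an end of its range, then $u(x)=0$, and $F_i=\sin\pi x_i$ points outward with magnitude above $0.8$. An inward move gives a contradiction. So every coordinate can move by $\pm0.2$, and $\|F(x)\|_\infty\le0.05<\sin(0.1\pi)$.

Suppose $x\in e[0.2]$ for some $e\in z$ in direction $i$. For $j\ne i$ we have $F_j=\sin\pi x_j$, so $|x_j-a_j|<0.1$. Moreover,
$$\sigma_eF_i=\sigma_e\sin\pi x_i-2u_e(x).$$
If $x\in e[0.1]$, this is at most $-1$. Otherwise $x_i$ lies between $0.1$ and $0.2$ beyond an end of the segment, and the expression is at most $-\sin(0.1\pi)$. Both are impossible.

Thus $u(x)=0$, and $x$ is within $\ell_\infty$-distance $0.1$ of an unmatched grid point. So the family encodes the answer. Lemma 4 needs $n+2c+2=h+22$ diagonal entries and allows $m=\Theta(\epsilon^{-1/2})$. ∎

**Lemma 8 (Potential games).** For every $\delta>0$ there is $r_\delta$ such that every game containing $I_{r_\delta}$ has $\mathrm{CC}_\epsilon=\Omega(\epsilon^{-1+\delta})$.

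**Theorem 9 (Main Theorem).** The following bounds hold.

1. Every bimatrix game has $\mathrm{CC}_\epsilon=O(\epsilon^{-r/2}\log^2(1/\epsilon))$.
2. Every weighted potential game has $\mathrm{CC}_\epsilon=O(\epsilon^{-1}\log(1/\epsilon))$. If also $r\ge r_\delta$, then $\mathrm{CC}_\epsilon=\Omega(\epsilon^{-1+\delta})$.
3. Every other game has $\mathrm{CC}_\epsilon=\Omega(\epsilon^{-a})$ whenever $a=\max\{r/4,\ (r-s)/2\}-13$ is positive.
4. For $d\ge25$, almost every $d\times d$ game has $\mathrm{CC}_\epsilon=\Omega(\epsilon^{-(d/2-12)})$.

*Proof.* Part 1 is Lemma 6. Part 2 follows from Lemmas 5, 1(1) and 8. For part 3, take $k$ from Lemma 1(2) and apply Lemma 7 with $h=k-21\ge2a$. For part 4, the hypothesis of Lemma 1(3) fails only on a proper algebraic subset of games, and Lemma 7 applies with $h=d-24$. ∎

**Corollary 10.** A class of bimatrix games satisfies $\mathrm{CC}_\epsilon=O(\epsilon^{-a})$ with a common exponent $a$ if and only if $r$ is bounded on those of its members that are not weighted potential games.

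For example, the coordination game $A=B=I_d$ has exponent at most $1$. For $d\ge3$, changing one entry of $B$ by any nonzero amount gives $s=1$ and $r\ge d-2$. The exponent then lies between $d/2-15$ and $d/2$.

## 5 Conclusions

For two players, potential structure and bounded rank are the only sources of a dimension-independent exponent under private constraints. Three questions remain open. The exponent is determined only within a factor of two for non-generic games in which both $r$ and $s$ are large. The exact exponent for potential games of a given rank is unknown. Finally, our lower bounds extend to more players by fixing the other strategies, but we do not have a classification in that setting.

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 1

*Part 1.* Here $\bar B=\lambda\bar A$ and $\bar A$ has rank $r$. Choose dual systems for $\bar A$.

*Part 2.* We use a standard fact. If $E,F$ are linear maps such that $Ev,Fv$ are dependent for every $v$, then $\operatorname{rank}E\le1$ or $F$ is a multiple of $E$. Indeed, write $Fv=\mu(v)Ev$ when $Ev\ne0$. Additivity gives $\mu(v)=\mu(v')$ whenever $Ev,Ev'$ are independent. If $\operatorname{rank}E\ge2$, then $\mu$ is constant, and $F=\mu E$ by density.

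Rescale $B$ so that $C=\bar B-\bar A$ has rank $s$. Since $r,s>0$, the form $C$ is not a multiple of $\bar A$. By the fact, some $v_0$ has $\bar Av_0$ and $Cv_0$ independent. Choose $u_0$ with $u_0^\top\bar Av_0=u_0^\top Cv_0=1$. This pair gives the entry $2$.

Restrict to the subspaces
$$U=\{u:u^\top\bar Av_0=u^\top Cv_0=0\},\qquad V=\{v:u_0^\top\bar Av=u_0^\top Cv=0\}.$$
The rank of any bilinear form drops by at most $4$. Let $E,F:V\to U^*$ be induced by $\bar A,C$.

First choose $k_0=\dim E(\ker F)\ge r-4-s$ vectors $v_i\in\ker F$ with independent images under $E$. Then, as long as possible, add a vector $v$ for which $Ev,Fv$ are independent modulo the span $W$ of all earlier $Ev_i,Fv_i$. Suppose this stops after $k_1$ additions, so that $\dim W=k_0+2k_1$.

By the fact, applied modulo $W$, some nontrivial combination of $E,F$ has rank at most $\dim W+1$. Every nontrivial combination of $\bar A,\bar B$ has rank at least $\min(r,s)$. Therefore
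$$r-4-k_0\le\min(r,s)\le k_0+2k_1+5,$$
and $k=k_0+k_1\ge(r-9)/2$.

The nonzero vectors among the $Ev_i,Fv_i$ are independent. So there are $u_i\in U$ with $\langle u_i,Ev_j\rangle=\delta_{ij}$ and $\langle u_i,Fv_j\rangle=0$, as required.

*Part 3.* Choose bases in which $\bar A=I_{d-1}$ and $\bar B=Z$. The matrix $Z$ has a real cyclic vector $b$. For $a\neq0$, the series $a^\top(tI-Z)^{-1}b=\sum_j a^\top Z^jb\,t^{-j-1}$ is nonzero. Hence $a\mapsto a^\top\operatorname{adj}(tI-Z)b$ is a bijection onto the polynomials of degree at most $d-2$. Choose $a$ so that the image is $\prod_i(t-m_i)$.

By the bordered determinant formula, this polynomial is a nonzero multiple of the determinant of $tI-Z$ restricted to $b^\perp\times a^\perp$. It has full degree, so $\bar A$ is nondegenerate there. The restricted pair has the distinct real eigenvalues $m_i$ and can therefore be diagonalized. ∎

### A.2 Proof of Lemma 2

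*Coordinates.* Rescale so that $\lambda=1$, and assume $p(0)=g(0)=0$. Let $(u_i,v_i)_{i=1}^k$ realize $M$. Take $u_0$ from the first spare pair and $v_0$ from the second. Under both $A$ and $B$, the vector $u_0$ pairs to zero with $v_0,\dots,v_k$, and $v_0$ pairs to zero with $u_0,\dots,u_k$.

The function $y\mapsto u_0^\top Ay$ is not constant on $\Delta_2$, so it is nonzero at some interior point $y_0$. Likewise $x_0^\top Bv_0\ne0$ for some interior $x_0$. Scale $u_0,v_0$ so that both values are $1$. Subtract multiples of $u_0,v_0$ from the other vectors to get $u_i^\top Ay_0=x_0^\top Bv_i=0$ for $i\ge1$. This preserves the pairings.

For a small constant $\rho$, write
$$x=x_0+\rho\sum_{i\ge1}\xi_iu_i+\rho^2\mu_1u_0+\zeta_1,\qquad y=y_0+\rho\sum_{i\ge1}\eta_iv_i+\rho^2\mu_2v_0+\zeta_2,$$
with $\zeta_i$ in fixed complementary subspaces of $\mathcal T_i$. When $\zeta_1=\zeta_2=0$,
$$x^\top Ay=x_0^\top Ay+\rho^2(\langle\xi,\eta\rangle+\mu_1),\qquad x^\top By=x^\top By_0+\rho^2(\langle M\xi,\eta\rangle+\mu_2).$$

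*The sets.* Let $f=p^*$ be the convex conjugate, which is $1$-smooth. Fix a cube $X\ni0$ that contains $\nabla p([-1,1]^k)$ for all admissible $p$. On bounded sets, $f$ and $g$ are uniformly bounded and uniformly Lipschitz. Choose $\rho$ so that all points with $\xi\in X$, $|\mu_1|\le|f(\xi)|+1$ and $\zeta_1=0$ lie in $\Delta_1$, and likewise for player 2. For a large constant $\Lambda$, define
$$S_1=\{x\in\Delta_1:\mu_1+f(\xi)+\Lambda D_1\le0\},\qquad S_2=\{y\in\Delta_2:\mu_2+g(\eta)+\Lambda D_2\le0\}.$$
Here $D_1$ and $D_2$ are the $\ell_\infty$-distances of $(\xi,\zeta_1)$ from $X\times\{0\}$ and of $(\eta,\zeta_2)$ from $Y\times\{0\}$.

Each $D_i$ is a maximum of $O(d_i)$ affine functions. So each inequality is a system of $O(d_i)$ smooth convex constraints. The point $(\xi,\mu_1,\zeta_1)=(0,-f(0)-1,0)$ has slack at least $1$, and similarly for $S_2$.

*Removing the extra coordinates.* Let $(x,y)$ be an $\epsilon$-equilibrium that violates the constraints by at most $\epsilon$. The constraints force $D_2=O(1/\Lambda)$, so $u_0^\top Ay\ge1/2$.

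Let $\hat\xi$ be the projection of $\xi$ onto $X$, and let $\hat x\in S_1$ have coordinates $(\hat\xi,-f(\hat\xi),0)$. Put $\sigma=-f(\hat\xi)-\mu_1$. The constraint and the deviation to $\hat x$ give, with $C$ independent of $\Lambda$,
$$\sigma\ge(\Lambda-C)D_1-\epsilon,\qquad \rho^2\sigma\,u_0^\top Ay-CD_1\le\epsilon .$$
For large $\Lambda$ these imply $|\sigma|+D_1=O(\epsilon)$. Thus $\|x-\hat x\|=O(\epsilon)$, and the same argument applies to $y$. Dropping the hats, we obtain an $O(\epsilon)$-equilibrium $(\xi,\eta)\in X\times Y$ for the payoffs $\langle\xi,\eta\rangle-f(\xi)$ and $\langle M\xi,\eta\rangle-g(\eta)$.

*The inequality.* Player 1 earns $p(\eta)$ by deviating to $\nabla p(\eta)$. Since $p$ is $7$-smooth,
$$\tfrac1{14}\|\xi-\nabla p(\eta)\|^2\le p(\eta)+p^*(\xi)-\langle\xi,\eta\rangle=O(\epsilon).$$
Player 2 may deviate to $\eta+\theta(\eta'-\eta)$ for $\theta\in(0,1]$. Hence
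$$\langle M\xi-\nabla g(\eta),\eta'-\eta\rangle\le O(\epsilon)/\theta+\tfrac72\theta\|\eta'-\eta\|^2 .$$
Taking $\theta=\sqrt\epsilon/(\|\eta'-\eta\|+\sqrt\epsilon)$ and combining the two bounds gives (1). ∎

### A.3 Proof of Lemma 4

Let $\alpha,\beta,z$ be as in Theorem 3. We add coordinates in which the players report their inputs near the current point.

*Splitting the functions.* For $e$ in class $j$, choose a cutoff $\chi_e:\mathbb R^n\to[0,1]$ that equals $1$ on $Q_e$, vanishes beyond $\ell_\infty$-distance $\ell_j/(3P)$, and has derivatives of order $q\le2$ bounded by $O((P/\ell_j)^q)$. Summing over class $j$, put
$$a_j=\ell_j\sum_e\alpha_e\chi_e,\qquad b_j=\ell_j\sum_e\beta_e\chi_e .$$
Introduce variables $w_j,w_j'\in[0,3\ell_j]$. Fix a compactly supported $C^2$ function $\hat G$ that equals $G(a,b)$ within $\ell_\infty$-distance $1/3$ of each $(a,b)\in\{0,1,2,3\}^2$. Define the public function
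$$\hat p(x,w,w')=\sum_j\hat G(w_j/\ell_j,w_j'/\ell_j)\sum_{e\text{ in class }j}p_e(x),$$
and define $\hat g$ in the same way. On the open set
$$\mathcal U=\{|w_j-a_j(x)|<\ell_j/3\text{ and }|w_j'-b_j(x)|<\ell_j/3\text{ for all }j\}$$
we have $\hat p=p_z(x)$ and $\hat g=g_z(x)$.

Let $\vartheta$ be a compactly supported $C^2$ function equal to $t^2/2$ on $[-3,3]$. Let $K=C_1P$ for a large constant $C_1$. Players 1 and 2 respectively know
$$\tilde p=\hat p-K\sum_j\ell_j^2\,\vartheta\Big(\frac{w_j-a_j(x)}{\ell_j}\Big),\qquad \tilde g=\hat g+K\sum_j\ell_j^2\,\vartheta\Big(\frac{w'_j-b_j(x)}{\ell_j}\Big).$$
At any point at most one index per class contributes. So for some $L=O(P^3)$, both functions have Hessians bounded by $L$ and gradients bounded by $LN$.

*Applying Lemma 2.* Let $\tilde M$ be $M$ extended by $2c$ of the further entries. Set
$$p(\eta)=\frac{\tilde p(3N\eta)}{9LN^2}+\|\eta\|^2,\qquad g(\eta)=\frac{\tilde g(3N\eta)}{9LN^2}+\eta^\top\tilde M\eta .$$
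These satisfy the hypotheses of Lemma 2, and the quadratic terms cancel in $\tilde M\nabla p-\nabla g$. An $\epsilon$-equilibrium therefore gives player 2 a point $\mathbf y=(x,w,w')$ in $X\times\prod_j[0,3\ell_j]^2$ such that, for all $\mathbf y'$ in this box,
$$\langle\tilde M\nabla\tilde p(\mathbf y)-\nabla\tilde g(\mathbf y),\mathbf y'-\mathbf y\rangle\le\tau(\tau+\|\mathbf y'-\mathbf y\|).\tag{3}$$
Here $\tau=O(LN\sqrt\epsilon)=O(\sqrt{c_0}\,P^{-3})\le1$.

*Decoding.* Test (3) by moving $w_j$ to $a_j(x)$. With $D=|w_j-a_j(x)|$, this gives
$$KD^2\le O(P\ell_j)D+\tau(\tau+D).$$
For large $C_1$ we get $D<\ell_j/3$. The same holds for $w_j'$, so $\mathbf y\in\mathcal U$. There $\hat p,\hat g$ do not depend on $w,w'$, so the term $O(P\ell_j)D$ disappears and $D\le2\tau$.

Since $\|\nabla a_j\|,\|\nabla b_j\|=O(P)$, the $x$-component of the field in (3) is $V_z(x)+O(P^2\tau)$. For small $c_0$, the point $x$ satisfies (2). Player 2 decodes it and announces the answer. Theorem 3 completes the proof. ∎

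## B Omitted Proofs from Section 4

### B.1 Proof of Lemma 5

Each player keeps a feasible strategy and announces it with $O(\log(1/\epsilon))$ bits, accurately enough that payoffs are off by at most $\epsilon/8$. The players take turns. A player switches to a best response to the announcement if its apparent gain exceeds $\epsilon/2$.

The true gain then exceeds $\epsilon/4$, so $\Phi$ increases by $\Omega(\epsilon)$. After $O(1/\epsilon)$ turns both players decline in succession, and their regrets are at most $3\epsilon/4$. ∎

### B.2 Proof of Lemma 6

Let $(\alpha,\beta)$ attain $r$. It suffices to find an $O(\epsilon)$-equilibrium.

*Case $\alpha,\beta>0$.* Consider the weighted regret
$$\Psi(x,y)=\alpha\max_{x'\in S_1}x'^\top Ay+\beta\max_{y'\in S_2}x^\top By'-x^\top(\alpha A+\beta B)y .$$
On $\Delta_1\times\Delta_2$, the form $x^\top(\alpha A+\beta B)y$ equals $\langle a(x),b(y)\rangle$ plus an affine function, where $a,b$ are affine maps into $\mathbb R^r$. Let $\Lambda$ be a uniform Lipschitz constant for $\Psi$. For every $\theta\in\mathbb R^r$, the function
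$$\Psi_\theta=\Psi+\tfrac14\|a(x)+b(y)-\theta\|^2+\Lambda\operatorname{dist}(x,S_1)+\Lambda\operatorname{dist}(y,S_2)$$
is convex, because its quadratic part is $\frac14\|a-b\|^2$.

Let $\theta$ range over a $\sqrt\epsilon$-net of the range of $a+b$, which has $O(\epsilon^{-r/2})$ points. For one of them, $\Psi_\theta\le\epsilon/4$ at an exact equilibrium. Conversely, projecting a point with $\Psi_\theta=O(\epsilon)$ onto $S_1\times S_2$ gives an $O(\epsilon)$-equilibrium.

Each $\Psi_\theta$ is a sum of two convex Lipschitz functions, one known to each player. The players minimize it by the center-of-gravity method, exchanging values and subgradients rounded to accuracy $\epsilon$. The query points are determined by the transcript. A rounded cut removes only points whose value is at least the queried value minus $O(\epsilon)$. The usual volume argument therefore gives accuracy $O(\epsilon)$ after $O(\log(1/\epsilon))$ cuts. This costs $O(\log^2(1/\epsilon))$ bits for each $\theta$.

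*Case $\alpha=0$.* The case $\beta=0$ is symmetric. Now $x^\top By$ equals $\langle a(x),b(y)\rangle$ plus an affine function. For $x\in\Delta_1$ let $y(x)\in S_2$ be a best response. Choose a maximal set $\mathcal N\subseteq\Delta_1$ whose points $a(x)+b(y(x))$ are $\sqrt\epsilon$-separated. Then $|\mathcal N|=O(\epsilon^{-r/2})$.

For any $x$, take $x'\in\mathcal N$ whose point is within $\sqrt\epsilon$ of that of $x$. The regret of $y(x')$ against $x$ and the regret of $y(x)$ against $x'$ sum to
$$\langle a(x)-a(x'),\,b(y(x))-b(y(x'))\rangle\le\epsilon/4 .$$
So the list $\{y(x'):x'\in\mathcal N\}$ contains an $\epsilon/4$-best response to every $x$.

Player 2 sends this list, rounded. Player 1 computes an equilibrium on $S_1$ times the convex hull of the list, and returns player 2's part, rounded. Player 2 plays the nearest point of $S_2$. ∎

### B.3 Proof of Lemma 8

Fix $J\ge1$ and $h=4J^2+1$. Constants may depend on $J$. For a large integer $R$ and a large constant $C$, put
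$$T=R^J,\qquad L=T(2hR+4)+2,\qquad W_j=(CL)^j .$$
Level $j\in\{0,\dots,J\}$ has variables $x_j=(t_j,y_j)\in\mathcal B=[0,L]\times[0,R]^h$. A *label* is a point of $\{1,\dots,R\}^h$. Let $\chi(\nu)=(1-\|\nu\|^2)_+^3$.

**Construction.** A *puzzle* of level $0$ is a label, called its *key*. A puzzle of level $j\ge1$ consists of labels $b_1,\dots,b_T$ and $T$ puzzles of level $j-1$, its *children*. Its key is $b_T$. The *summit* of a puzzle is $x^*=(L,\text{key})\in\mathcal B$.

A puzzle of level $j$ defines a function $H(x_0,\dots,x_j)$. With $(t,y)=x_j$ and $W=W_j$,
$$H=-Wt+\chi(\nu)\Big[2W(t+1)\big(1-\theta+\theta\chi(\tilde\nu)\big)+\rho\tilde H\Big],\tag{4}$$
$$\nu=\kappa(y-\gamma),\qquad\tilde\nu=\tilde\kappa\big(x_{j-1}-(L,\tilde\gamma)\big).$$
Here $\tilde H$ is the function of the current child, and the *controls* $\kappa,\gamma,\theta,\tilde\kappa,\tilde\gamma,\rho$ depend on $t$. The factor $\chi(\nu)$ raises a ridge along $y=\gamma(t)$. The factor $\chi(\tilde\nu)$ is a gate that lets the ridge continue only at the child's summit.

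Divide $[0,L]$ into unit *phases*. In each phase at most one control changes. It follows a fixed monotone $C^2$ step that is constant in the first and last quarters of the phase. A *walk* takes $hR$ phases and follows a canonical shortest lattice path, padded with pauses.

All controls start at $0$, and the first phase raises $\kappa$ to $1$. At level $0$, the control $\gamma$ then walks to the key, and the remaining phases are idle. At higher levels we do the following for $i=1,\dots,T$. Make child $i$ current, and set $\theta=0$, $\tilde\kappa=5$ and $\tilde\gamma$ equal to its key. These settings do not change (4). Then:

- (a) raise $\rho$ to $1$;
- (b) raise $\theta$ to $1$;
- (c) lower $\rho$ to $0$;
- (d) let $\gamma$ walk to $b_i$;
- (e) let $\tilde\gamma$ walk to $0$;
- (f) lower $\tilde\kappa$ to $0$.

The last phase is idle.

By induction $|H|\le5WL$, so $|\tilde H|\le5W/C$. Within distance $1/5$ of the summit we have $H=-Wt+2W(t+1)\chi(y-\text{key})$ with $\chi\ge7/8$. Hence
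$$\langle\nabla_{x_j}H,x^*-x_j\rangle\ge\tfrac34W\|x^*-x_j\|^2\quad\text{when }\|x^*-x_j\|\le1/5.\tag{5}$$

**Improving moves.** The *gain* of a move from $x$ to a feasible $x'$ is $\langle\nabla H(x),x'-x\rangle$.

*Claim.* If $\|x_j-x^*\|\ge1/L$, then for some $i\le j$ a move in levels at most $i$ has gain $\Omega(W_i/L^5)$.

We use induction on $j$. Outside phase (b), $\theta$ is $0$ or $1$, and the ridge term of (4) is $2W(t+1)G$ with $G=\chi(\nu)\chi(\tilde\nu)$. Here we take $\tilde\nu=0$ when $\theta=0$.

The *radial move* sends $y$ to $\gamma$ and, if $\theta=1$, sends $x_{j-1}$ to $(L,\tilde\gamma)$. The derivative of $G$ along it is
$$Z=6\|\nu\|^2(1-\|\nu\|^2)_+^2\,\chi(\tilde\nu)+6\|\tilde\nu\|^2(1-\|\tilde\nu\|^2)_+^2\,\chi(\nu).$$
Directly from this formula, $\|\nabla_{\nu,\tilde\nu}G\|^2\le6Z$. Also, $Z$ is at least a positive absolute constant when $G\in[1/4,3/4]$.

*Phases other than (a), (b), (c).* Here $\rho=0$. If $Z\ge L^{-5}$, the radial move suffices. Otherwise $G\notin[1/4,3/4]$ and $|\partial_tG|=O(L\sqrt Z)=O(L^{-3/2})$. Therefore
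$$\partial_tH=W(2G-1)+o(W).$$
If $G<1/4$, then $t>1/4$, and we decrease $t$ by $1/4$. If $G>3/4$, we increase $t$ by $1/(2L)$. This is feasible unless $t>L-1/(2L)$. In that case $Z<L^{-5}$ gives $\|y-\text{key}\|=O(L^{-5/2})$, so $x_j$ is within $1/L$ of the summit.

*Phases (a) and (c).* Now $G$ does not depend on $t$, and $\partial_tH=W(2G-1)+O(W/C)$. If $G\notin[1/4,3/4]$, move $t$ by $\pm1$. Otherwise the radial move gains $\Omega(W)$ from the ridge term. In the child term, moving $y$ loses at most $O(W/C)$. The variable $x_{j-1}$ moves only in phase (c). There $G>0$ puts it within $1/5$ of the child's summit, so by (5) this part loses nothing.

*Phase (b).* If $\chi(\nu)<1/4$, then $\partial_tH\le-W/2$, because raising $\theta$ cannot increase $H$. We decrease $t$ by $1$. Otherwise let $D$ be the distance of $x_{j-1}$ from the child's summit.

- If $D\ge1/5$, then $\chi(\tilde\nu)$ and its gradient vanish. The child's improving move keeps at least a quarter of its gain.
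- If $1/L\le D<1/5$, move $x_{j-1}$ to the child's summit. The gate does not decrease, and (5) gives gain $\Omega(W_{j-1}/L^2)$.
- If $D<1/L$, then $1-\chi(\tilde\nu)=O(L^{-2})$, so $\partial_tH=W(2\chi(\nu)-1)+o(W)$. If $\chi(\nu)>3/4$, increase $t$ by $1$. Otherwise moving $y$ to $\gamma$ gains $\Omega(W)$.

This proves the claim.

**The local family.** Take a $C^2$ partition of unity in $t$, with one function for each phase, supported within $1/8$ of that phase. On this support, the formula for the phase remains valid with its controls extended as constants.

For each phase, expand (4) into the term $-Wt$, the ridge terms with factors $1-\theta$ and $\theta$, and the child term. Expand the child term recursively, and omit terms that vanish identically. This writes the function of a level-$J$ puzzle as a sum of *pieces*. A piece of level $i$ is determined by:

- its *address*, namely a phase and the value of $\gamma$ at each level above $i$;
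- a phase at level $i$, and which of the three non-child terms it is;
- the lattice positions and step directions of those among $\gamma,\tilde\gamma$ that occur in this term.

In the first phase $\gamma=0$, and in phase (f) $\tilde\gamma=0$, so these values need not be recorded. Let $E$ be the set of all such descriptions. A puzzle gives a subset $z\subseteq E$, and its answer is its key. Let $p_e$ be the piece described by $e$, multiplied by fixed cutoffs in $x_i$ and $x_{i-1}$ that equal $1$ near $\mathcal B$ and vanish beyond distance $1$. Set $g_e=0$ and $M=I$.

Every recorded phase or position confines the corresponding variable to within distance $2$. Classify the pieces by level, term, type of phase, step directions, and the residues modulo $10$ of all recorded integers. There are $O(1)$ classes. Two pieces of level $i$ in one class lie in boxes at distance at least $1$ in some variable of level at least $i-1$. A piece of level $i$ depends only on such variables, and its derivatives of order at most two are $O(W_iL^3)$.

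Now stretch the variables of each level $i$ by $\sqrt{W_i}$. Give the pieces of level $i$ the scale $\sqrt{W_{i-1}}$, or $1$ if $i=0$. Since $W_i=CLW_{i-1}$, this is a local family with $N=L\sqrt{W_J}$ and $P=L^7$.

Stretching preserves gains, and a move in levels at most $i$ has length $O(L\sqrt{W_i})$. For large $R$, the move from the claim violates (2). Thus in every solution, the unstretched $x_J$ is within $1/L$ of the summit, and the family encodes the key.

**Sensitivity.** A level-$J$ puzzle is a tree with $T^J$ leaves. Order its labels recursively: those of child 1, then $b_1$, then those of child 2, then $b_2$, and so on. Draw all labels independently and uniformly, obtaining $z$. For each leaf $\sigma$, obtain $z^\sigma$ by independently redrawing the key of $\sigma$ and all later labels.

In total $O(T^{2J})=O(R^{2J^2})$ labels are drawn from $R^{4J^2+1}$ possibilities. So they are all distinct with probability $1-O(1/R)$. We show that on this event the sets $z^\sigma\setminus z$ are pairwise disjoint.

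Call a recorded position *stationary* if its control is not in a walk during that phase. Every piece in $z^\sigma\setminus z$ either belongs to the leaf $\sigma$ or records, as a stationary position, a label redrawn for $\sigma$. Only the walks need checking.

- If a walk (d) changes, then $b_i$ is redrawn. So is the preceding label, the key of child $i$, which is the stationary value of $\tilde\gamma$.
- If a walk (e) changes, then the key of child $i$ is redrawn. So is $b_i$, the stationary value of $\gamma$.
- A leaf after $\sigma$ has a redrawn label in its address, at its lowest common ancestor with $\sigma$.

For $\sigma'\neq\sigma$, no piece of $z^{\sigma'}$ has a stationary position equal to a label redrawn for $\sigma$. Also, the phases in an address identify the leaf. Disjointness follows.

Let $f$ extend the answer function. The pair $(z,z^\sigma)$ is exchangeable, and the two keys differ with probability $1-o(1)$. Therefore
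$$\Pr[f(z\cup z^\sigma)\ne f(z)]\ge\tfrac12-o(1).$$
So for some outcome with distinct labels, at least $T^J/3$ of the disjoint sets $z^\sigma\setminus z$ change $f$. This gives $\mathrm{cbs}\ge R^{J^2}/3$.

**Conclusion.** The dimension $n$ and the number of classes $c$ depend only on $J$. Moreover,
$$N^2P^{12}=W_JL^{86}=O\big(R^{(J+1)(J+86)}\big).$$
By Lemma 4, every game containing $I_{n+2c+2}$ has
$$\mathrm{CC}_\epsilon=\Omega\Big(\epsilon^{-J^2/((J+1)(J+86))}\Big).$$
The exponent tends to $1$ as $J\to\infty$. ∎
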